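\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\def\R{\mathbb{R}}\def\B{\mathbb{B}}\def\E{\mathbb{E}}\def\PP{\mathbb{P}}
\def\K{\mathcal{K}}\def\M{\mathcal{M}}
\def\la{\langle}\def\ra{\rangle}\def\ve{\varepsilon}
\def\Im{\operatorname{Im}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Generic and quantitative isolated calmness\\ of regularized linear inverse problems}
\author{Claude}
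\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Nghia, Pham, Vo and Vu characterized isolated calmness of convex regularized linear inverse problems by a tangent-cone condition. We strengthen their theorem in three ways. For the standard regularizers, the same condition gives stability under errors in the operator. For every convex regularizer and almost all data, it reduces to solution uniqueness. Our main result bounds the calmness modulus for $m$ Gaussian measurements: for every norm, every nonzero observation and every ambient dimension, the modulus exceeds $\lambda$ with probability at most $20\sqrt m/\lambda$. This is optimal up to the constant. A second bound covers all convex regularizers and noisy observations of any signal.}

\section{Introduction}

A signal in $\R^n$ is not determined by $m<n$ linear measurements. The usual remedy is to choose a convex regularizer $R:\R^n\to\R$, such as the $\ell_1$ norm, the $\ell_1/\ell_2$ norm, a total variation seminorm or the nuclear norm, and to take a point of
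\[
S(A,b):=\argmin\{R(x)\mid Ax=b\},\qquad A\in\R^{m\times n},\ b\in\R^m.
\]
Fix data $(\Phi,b_0)$ and $x_0\in S(\Phi,b_0)$. The mapping $S(\Phi,\cdot)$ has the \emph{isolated calmness} property at $b_0$ for $x_0$ if there are a constant $\kappa$ and a neighborhood $\Omega$ of $x_0$ with
\begin{equation}\label{eq:IC}
S(\Phi,b)\cap\Omega\subset x_0+\kappa\|b-b_0\|\B\quad\text{for all $b$ near $b_0$}.
\end{equation}
This forces $S(\Phi,b_0)=\{x_0\}$. The infimum of the admissible constants is the \emph{calmness modulus} $\kappa(\Phi,b_0)$, which is $\infty$ if there is none.

For surjective $\Phi$, Nghia, Pham, Vo and Vu \cite[Theorem~3.8]{NPVV} proved that \eqref{eq:IC} is equivalent to
\begin{equation}\label{eq:T}
\Ker\Phi\cap T_{\partial R^*(\Im\Phi^*)}(x_0)=\{0\},
\end{equation}
a condition introduced in \cite{NPV} for Tikhonov regularization. It reduces to solution uniqueness for piecewise linear-quadratic $R$, but not for the $\ell_1/\ell_2$ norm \cite[Remark~3.10 and Example~3.15]{NPVV}. The theorem leaves three questions open. What happens when $\Phi$ is also inexact? When does \eqref{eq:T}, which involves a nonconvex set that is hard to compute, actually hold? And how large is $\kappa$?

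Stability under changes of the operator is studied in \cite{GLS} for a class of seminorms containing the $\ell_1$ norm, and in \cite{SHN} for least-squares problems with a positive tuning parameter. Lipschitz estimates in $b$ under polyhedrality assumptions appear in \cite{YYZ}. Linear error bounds with explicit constants are available at sharp minimizers \cite{CRPW,FNT}, but solutions of nonpolyhedral problems need not be sharp. Generic stability is known when the objective is also perturbed by a generic linear term \cite{M,DIL}, without a bound on the modulus. For $m=n$ the modulus is $\|\Phi^{-1}\|$, whose tail for Gaussian $\Phi$ has order $\sqrt m/\lambda$ \cite{E,SST}. For $m<n$, we know of no earlier bound on the modulus that holds for all norms.

\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item For piecewise linear-quadratic functions, analysis group sparsity (including isotropic total variation) and the nuclear norm, \eqref{eq:T} is equivalent to isolated calmness in the pair $(A,b)$ (Theorem~\ref{thm:det}).

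\item For every convex $R$ and almost all $(\Phi,b_0)$, condition \eqref{eq:T} is equivalent to solution uniqueness. For such data it holds automatically unless $x_0$ minimizes $R$ on all of $\R^n$. The tangent cone is then an explicit $m$-dimensional subspace, and $S$ is differentiable in $(A,b)$ (Theorem~\ref{thm:ae}).

\item Let $\Phi$ have independent $N(0,1)$ entries. For every seminorm $R$ with $\dim\Ker R<m$ and every $b_0\ne0$,
\[
\PP\big(\kappa(\Phi,b_0)>\lambda\big)\le 20\sqrt m/\lambda\qquad(\lambda>0)
\]
(Theorem~\ref{thm:main}). Thus, up to a constant, no norm has a worse tail bound than the inverse of a square Gaussian matrix. The order $\sqrt m$ is attained by every such seminorm that is polyhedral (Proposition~\ref{prop:low}).

\item For an arbitrary convex $R$ no such universal bound exists (Example~\ref{ex:gauge}). We prove instead a second-moment bound for noisy observations of any signal. It depends only on $m$, the ratio of the recovery error to the noise, and the logarithm of the range of the multiplier (Theorem~\ref{thm:convex}).
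\end{itemize}

The difficulty in the last two results is that the cone in \eqref{eq:T} depends on $\Phi$. We compute the law of $\Phi$ given the solution and its multiplier by a change of variables of Kac--Rice type \cite{AW}. A related device is used for linear programs in \cite{ST}. The resulting law is a determinant-weighted Gaussian, as in volume-rescaled sampling \cite{DWH}.

\medskip
\noindent{\bf Outline of the paper.}
Section~\ref{sec:pre} fixes notation and proves two matrix lemmas. Section~\ref{sec:main} treats the deterministic, generic and quantitative results in this order, and ends with their optimality.

\section{Preliminaries}\label{sec:pre}

Throughout, $1\le m\le n$ and $R:\R^n\to\R$ is convex, hence continuous. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A^*$ for the transpose and $\B$ for the closed unit ball. The standard Gaussian density on any Euclidean space is $\gamma$, and $\gamma_s(z):=s^{-n}\gamma(z/s)$ on $\R^n$. The expectation of $X$ over an event $E$ is $\E[X;E]$. A standard normal variable $Z$ satisfies
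\begin{equation}\label{eq:small}
\PP(|Z|\le t)\le 0.8\,t.
\end{equation}

A point $x$ lies in $S(A,b)$ exactly when $Ax=b$ and $A^*y\in\partial R(x)$ for some $y$. We call $y$ a \emph{multiplier} and $(x,y)$ a \emph{primal-dual pair}. The primal-dual pairs of given data form a convex set. Since $\partial R^*=(\partial R)^{-1}$,
\begin{equation}\label{eq:M}
S(\Phi,b)=\M\cap\Phi^{-1}(b),\qquad\text{where }\M:=\partial R^*(\Im\Phi^*).
\end{equation}
The tangent cone $T_\M(x_0)$ consists of all limits of $(x_k-x_0)/t_k$ with $x_k\in\M$ and $t_k\downarrow0$.

Let $x(\xi):=\argmin_z\{R(z)+\frac12\|z-\xi\|^2\}$ be the proximal mapping and put $v(\xi):=\xi-x(\xi)$. Then $\xi\mapsto(x(\xi),v(\xi))$ is a Lipschitz bijection from $\R^n$ onto the graph of $\partial R$ \cite[Chapter~12]{RW}. The mapping $x(\cdot)$ is the nonexpansive gradient of a convex function. Its derivative $P(\xi)$ therefore exists almost everywhere, is symmetric, and satisfies $0\preceq P(\xi)\preceq I$.

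We use the area formula \cite[Section~3.3]{EG} in the following form. A locally Lipschitz map $\Theta$ from an open subset of $\R^N$ to $\R^N$ sends null sets, and the set $\{\det\Theta'=0\}$, to null sets. If it is injective on a Borel set $E$, then $\int_{\Theta(E)}f=\int_E(f\circ\Theta)|\det\Theta'|$ for all Borel $f\ge0$.

For a symmetric matrix $0\preceq P\preceq I$ define
\[
\K(P,\Phi):=\begin{pmatrix}I-P&-\Phi^*\\ \Phi P&0\end{pmatrix},\qquad
D(P,\Phi):=\begin{pmatrix}P&0\end{pmatrix}\K(P,\Phi)^{-1}\begin{pmatrix}0\\ I_m\end{pmatrix},
\]
the latter when $\K$ is invertible. Note that $\Phi D=I_m$. Fix an orthonormal eigenbasis of $P$ with eigenvalues $p_1,\dots,p_n$. For $J\subset\{1,\dots,n\}$ with $|J|=m$, let $V_J$ be the span of the corresponding eigenvectors, let $\Phi_J$ be the restriction of $\Phi$ to $V_J$, and put $c_J:=\prod_{i\in J}p_i\prod_{i\notin J}(1-p_i)$. The next lemma is a limiting form of a known identity for weighted least squares \cite{BT}.

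\begin{Lemma}\label{lem:CB}
We have $\det\K=\sum_Jc_J(\det\Phi_J)^2$. If this number is positive, then $D$ is the convex combination
\[
D=\sum_{J:\ \det\Phi_J\ne0}\frac{c_J(\det\Phi_J)^2}{\det\K}\,\Phi_J^{-1}.
\]
\end{Lemma}
\begin{proof}
We may assume that $\Phi$ is surjective. Let first $0\prec P\prec I$ and $Q:=P(I-P)^{-1}$. Block elimination gives $\det\K=\det(I-P)\det(\Phi Q\Phi^*)$ and $D=Q\Phi^*(\Phi Q\Phi^*)^{-1}$. By the Cauchy--Binet formula,
\[
\det(I-P)\det(AQ\Phi^*)=\sum_Jc_J\det A_J\det\Phi_J\qquad(A\in\R^{m\times n}).
\]
The value at $A=\Phi$ is the first identity. The derivative in $A$ at $\Phi$ gives $(\det\K)D=\sum_Jc_J(\det\Phi_J)\adj\Phi_J$. Both identities are polynomial in the $p_i$, so they persist for $0\le p_i\le1$.
\end{proof}

\begin{Lemma}\label{lem:G}
Let $G$ be a standard Gaussian $d\times d$ matrix. Then $\E'X:=\E[(\det G)^2X]/d!$ defines a probability law $\PP'$, and
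\begin{itemize}
\item[{\bf(i)}] $\E'\|CG^{-1}\|_F^2=\|C\|_F^2$ for every $C\in\R^{d\times d}$;
\item[{\bf(ii)}] $\PP'(\|G^{-1}\|\le\sqrt d/s)\le e^{s-s^2/2}$ for every $s>0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Expanding the determinant gives $\E(\det G)^2=d!$. The diagonal entries of $\E[\adj G(\adj G)^*]$ thus equal $d\,(d-1)!$, and the others vanish by sign symmetry. This proves (i).

The matrix $H=G^*G$ has density proportional to $(\det H)^{-1/2}e^{-\tr H/2}$ on the positive definite cone. The substitution $H\mapsto H+tI$ and the Cauchy--Schwarz inequality give
\[
\PP'(H\succeq tI)=\frac{e^{-dt/2}}{d!}\,\E\sqrt{\det(H+tI)\det H}\le e^{-dt/2}\Big(\frac{\E\det(H+tI)}{d!}\Big)^{1/2}.
\]
A principal minor of $H$ of size $d-i$ has mean $d!/i!$. Hence the last quotient equals $\sum_i\binom di t^i/i!\le\sum_i(dt)^i/(i!)^2\le e^{2\sqrt{dt}}$. Take $t=s^2/d$.
\end{proof}

\section{Isolated calmness and its modulus for regularized linear inverse problems}\label{sec:main}

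We begin by extending \cite[Proposition~3.6]{NPVV} to varying operators.

\begin{Proposition}[Continuity of solutions]\label{prop:cont}
Let $\Phi$ be surjective, $S(\Phi,b_0)=\{x_0\}$ and $(A_k,b_k)\to(\Phi,b_0)$. Then $S(A_k,b_k)\neq\emptyset$ for large $k$. For any primal-dual pairs $(x_k,y_k)$ of $(A_k,b_k)$, we have $x_k\to x_0$, the sequence $\{y_k\}$ is bounded, and its cluster points are multipliers for $x_0$.
\end{Proposition}
\begin{proof}
The points $\hat x_k:=x_0+A_k^*(A_kA_k^*)^{-1}(b_k-A_kx_0)$ are feasible for $(A_k,b_k)$ and tend to $x_0$. Fix $\ve>0$. For large $k$, every feasible $x$ with $\|x-x_0\|=\ve$ has $R(x)>R(\hat x_k)$, since otherwise a cluster point would be a second element of $S(\Phi,b_0)$. By convexity the same inequality holds when $\|x-x_0\|\ge\ve$. So $\emptyset\ne S(A_k,b_k)\subset x_0+\ve\B$. The claims on $y_k$ follow because $\partial R$ is locally bounded with closed graph and $\Phi^*$ is injective.
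\end{proof}

To treat operator errors at a prescribed point, we use one of the following assumptions. They are needed only in Theorem~\ref{thm:det}(ii).
\begin{itemize}
\item[{\bf(A)}] $R$ is piecewise linear-quadratic.
\item[{\bf(B)}] Near $x_0$ we have $R=\varphi+\sigma\circ\Gamma$, where $\varphi$ and $\Gamma$ are $C^2$, $\Gamma(x_0)=0$, $\Gamma'(x_0)$ is surjective, and $\sigma$ is finite and sublinear (compare \cite{Sh}). Moreover, for each $v\in\partial R(x_0)$ there is $c>0$ with
\begin{equation}\label{eq:QG}
R(x)\ge R(x_0)+\la v,x-x_0\ra+c\dist(x,\partial R^*(v))^2\quad\text{for $x$ near $x_0$}.
\end{equation}
\end{itemize}
Part (i) below contains \cite[Theorem~3.8]{NPVV}. It is an instance of the graphical derivative formula for the modulus \cite[Chapter~4]{DR}, and we claim no novelty for it.

\begin{Theorem}[Modulus and operator errors]\label{thm:det}
Let $x_0\in S(\Phi,b_0)$.
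\begin{itemize}
\item[{\bf(i)}] $\kappa(\Phi,b_0)=\sup\{1/\|\Phi w\|\mid w\in T_\M(x_0),\ \|w\|=1\}$, with $\sup\emptyset=0$. It is finite if and only if \eqref{eq:T} holds.
\item[{\bf(ii)}] Let $\Phi$ be surjective and assume {\bf(A)} or {\bf(B)}. Then \eqref{eq:T} holds if and only if there is $C>0$ with
\begin{equation}\label{eq:joint}
\emptyset\ne S(A,b)\subset x_0+C\big(\|A-\Phi\|+\|b-b_0\|\big)\B\quad\text{for all $(A,b)$ near $(\Phi,b_0)$}.
\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
By \eqref{eq:M}, the modulus is the upper limit of $\|x-x_0\|/\|\Phi(x-x_0)\|$ as $x\to x_0$ in $\M\setminus\{x_0\}$. Compactness of the unit sphere gives (i), and hence also that \eqref{eq:joint} implies \eqref{eq:T}.

Suppose that \eqref{eq:T} holds and \eqref{eq:joint} fails. By Proposition~\ref{prop:cont} there are data $(A_k,b_k)$ with primal-dual pairs $(x_k,y_k)$ such that $\{y_k\}$ is bounded and
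\[
0<t_k:=\|x_k-x_0\|\to0,\qquad \|A_k-\Phi\|+\|b_k-b_0\|=o(t_k),\qquad (x_k-x_0)/t_k\to w.
\]
Then $\Phi x_k-b_0=o(t_k)$, so $w$ is a unit vector in $\Ker\Phi$. Also $v_k:=A_k^*y_k\in\partial R(x_k)$ lies within $o(t_k)$ of $\Im\Phi^*$. Passing to subsequences freely, we show that $w\in T_\M(x_0)$, which contradicts \eqref{eq:T}.

Under {\bf(A)}, the graph of $\partial R$ is a finite union of polyhedra \cite[Proposition~12.30]{RW}. One of them contains all $(x_k,v_k)$, and it meets $\R^n\times\Im\Phi^*$ at their limit. By Hoffman's error bound, $(x_k,v_k)$ is within $o(t_k)$ of this intersection. Thus $\dist(x_k,\M)=o(t_k)$, as required.

Under {\bf(B)}, choose $x_k'\in S(\Phi,\Phi x_k)$ and $v_k'\in\partial R(x_k')\cap\Im\Phi^*$ with $v_k'\to v$. Proposition~\ref{prop:cont} and (i) give $x_k'=x_0+o(t_k)$. Since $x_k-x_k'\in\Ker\Phi$,
\begin{equation}\label{eq:breg}
0\le R(x_k)-R(x_k')-\la v_k',x_k-x_k'\ra\le\la v_k-v_k',x_k-x_k'\ra=o(t_k^2).
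\end{equation}
By the chain rule, $v_k'=\nabla\ell_k(x_k')$, where $\ell_k:=\varphi+\la\mu_k,\Gamma\ra$ and $\mu_k\in\partial\sigma(\Gamma(x_k'))$. Let $\mu_k\to\mu$ and $\ell:=\varphi+\la\mu,\Gamma\ra$, so that $\nabla\ell(x_0)=v$. Sublinearity gives $\ell_k\le R$ near $x_0$, with equality at $x_k'$. Taylor's formula and \eqref{eq:breg} now yield $\la\nabla^2\ell(x_0)w,w\ra\le0$. From \eqref{eq:breg} we also get $R(x_k)-R(x_0)=t_k\la v,w\ra+o(t_k)$, that is, $\sigma(\Gamma'(x_0)w)=\la\mu,\Gamma'(x_0)w\ra$.

As $\Gamma'(x_0)$ is surjective, there are points $z_t=x_0+tw+O(t^2)$, $t\downarrow0$, with $\Gamma(z_t)=t\Gamma'(x_0)w$. They satisfy
\[
R(z_t)=\ell(z_t)\le R(x_0)+\la v,z_t-x_0\ra+o(t^2).
\]
By \eqref{eq:QG}, $\dist(z_t,\partial R^*(v))=o(t)$. Since $\partial R^*(v)\subset\M$, we obtain $w\in T_\M(x_0)$.
\end{proof}

\begin{Remark}[Regularizers satisfying {\bf(B)}]
For $R(x)=\sum_i\|K_ix\|$, let $\varphi$ collect the terms with $K_ix_0\ne0$, and let $\Gamma$ list the other $K_ix$, viewed as a map onto its range. Write $v=\sum_iK_i^*z_i$ with $z_i\in\partial\|\cdot\|(K_ix_0)$. Put $C_i=\R_+z_i$ if $\|z_i\|=1$ and $C_i=\{0\}$ otherwise. Then $\partial R^*(v)=\bigcap_iK_i^{-1}C_i$, and $\|a\|-\la z_i,a\ra\ge c\dist(a,C_i)^2$ on bounded sets. Hoffman's bound gives \eqref{eq:QG}.

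For the nuclear norm at a matrix of rank $r$, let $\varphi$ be the sum of the $r$ largest singular values. Let $\Gamma(X)$ be the block of $X$ in smoothly chosen orthonormal bases of the complements of the leading singular subspaces. Inequality \eqref{eq:QG} is known here; see \cite{ZS} and \cite[Remark~3.5]{NP}.

Some assumption is needed in (ii). For the $\ell_4$ norm on $\R^2$ and $\Phi=(0,1)$ we have $S(\Phi,b)=\{(0,b)\}$, whereas the solution for $A=(\ve,1)$ and $b=1$ has $x_1/x_2=\ve^{1/3}$.
\end{Remark}

We now return to an arbitrary convex $R$ and identify data at which the tangent cone can be computed.

\begin{Definition}[Regular data]
The data $(\Phi,b_0)$ are \emph{regular} if they have a primal-dual pair $(x_0,y_0)$ with $y_0\neq0$ such that $P=P(x_0+\Phi^*y_0)$ exists and $\K(P,\Phi)$ is invertible.
\end{Definition}

\begin{Proposition}[Tangent cone at regular data]\label{prop:reg}
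Regular data have exactly one primal-dual pair. For $(A,b)=(\Phi+\Delta A,b_0+\Delta b)$ near $(\Phi,b_0)$,
\begin{equation}\label{eq:diff}
\emptyset\ne S(A,b)\subset x_0+\begin{pmatrix}P&0\end{pmatrix}\K^{-1}\begin{pmatrix}\Delta A^*y_0\\ \Delta b-\Delta Ax_0\end{pmatrix}+o(\|\Delta A\|+\|\Delta b\|)\B.
\end{equation}
Consequently, \eqref{eq:T} and \eqref{eq:joint} hold, $T_\M(x_0)=\Im D(P,\Phi)$, and $\kappa(\Phi,b_0)=\|D(P,\Phi)\|$.
\end{Proposition}
\begin{proof}
Through $\xi=x+A^*y$, primal-dual pairs correspond to solutions $(\xi,y)$ of
\[
v(\xi)-A^*y=0,\qquad Ax(\xi)-b=0.
\]
At the reference point this system is differentiable, with invertible partial derivative $\K$ in $(\xi,y)$. So $(x_0,y_0)$ is isolated in the convex set of primal-dual pairs, and hence unique. Invertibility of $\K$ also makes $\Phi$ surjective. By Proposition~\ref{prop:cont}, nearby data have primal-dual pairs, and these converge to $(x_0,y_0)$. Linearizing the system gives
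\[
\K\begin{pmatrix}\Delta\xi\\ \Delta y\end{pmatrix}=\begin{pmatrix}\Delta A^*y_0\\ \Delta b-\Delta Ax_0\end{pmatrix}+o(\|\Delta\xi\|+\|\Delta y\|+\|\Delta A\|),
\]
and \eqref{eq:diff} follows. The formulas for the cone and the modulus come from \eqref{eq:diff} with $\Delta A=0$ and from \eqref{eq:M}.
\end{proof}

The proof of the next theorem follows the idea behind Mignot's differentiability theorem \cite{M}. Here the operator takes over the role of a linear perturbation of the objective.

\begin{Theorem}[Generic isolated calmness]\label{thm:ae}
For Lebesgue almost all $(\Phi,b_0)$, every $x_0\in S(\Phi,b_0)$ has the following properties.
\begin{itemize}
\item[{\bf(i)}] If $x_0$ has a nonzero multiplier, in particular if $x_0\notin\argmin R$, then the data are regular.
\item[{\bf(ii)}] Condition \eqref{eq:T} holds if and only if $S(\Phi,b_0)=\{x_0\}$.
\end{itemize}
\end{Theorem}
\begin{proof}
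For $y\in\R^m\setminus\{0\}$ choose an orthogonal matrix $O(y)$ with first column $y/\|y\|$. Using Householder reflections, we arrange that on each of the sets $\{y_1\ge0\}$ and $\{y_1<0\}$ it is the restriction of a smooth map on an open set. The area formula is applied to the two pieces separately. For $\xi\in\R^n$ and $U\in\R^{(m-1)\times n}$ put
\begin{equation}\label{eq:coord}
u:=\frac{v(\xi)}{\|y\|},\qquad\Psi:=\begin{pmatrix}u^*\\ U\end{pmatrix},\qquad\Phi:=O(y)\Psi,\qquad\Theta(\xi,y,U):=\big(\Phi,\Phi x(\xi)\big).
\end{equation}
Then $\Phi^*y=v(\xi)$. Thus the preimages of $(\Phi,b)$ under $\Theta$ correspond one-to-one to its primal-dual pairs with $y\ne0$. On each piece, $\Theta$ is a locally Lipschitz map between spaces of dimension $mn+m$.

Suppose that $P=P(\xi)$ exists, and denote differentials by dots. Differentiating $\Phi^*y=v(\xi)$ shows that the first row of $O(y)^*\dot\Phi$ is $\big((I-P)\dot\xi-\Phi^*\dot y\big)^*/\|y\|$. Its other rows equal $\dot U$ plus a linear function of $\dot y$. Moreover $\dot b-\dot\Phi x(\xi)=\Phi P\dot\xi$. The map $(\dot\Phi,\dot b)\mapsto(O(y)^*\dot\Phi,\dot b-\dot\Phi x(\xi))$ preserves volume, so
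\begin{equation}\label{eq:jac}
|\det\Theta'|=\|y\|^{-n}\det\K(P,\Phi).
\end{equation}
By the area formula, the points where $P(\xi)$ does not exist or $\det\K=0$ have a null image. This proves (i).

For (ii), it remains to treat $b_0\in\Phi(C)$, where $C:=\argmin R$. Almost every $\Phi$ has maximal rank on the subspace parallel to $C$, and the boundary of the convex set $\Phi(C)$ is null. So we may assume that $\dim C\ge m$ and $b_0\in\operatorname{int}\Phi(C)=\Phi(\operatorname{ri}C)$. Then $S(\Phi,b)=C\cap\Phi^{-1}(b)$ for $b$ near $b_0$. This set is not a singleton if $\dim C>m$. If $\dim C=m$, it is a single point depending affinely on $b$. In both cases (ii) follows from Theorem~\ref{thm:det}(i).
\end{proof}

To bound the modulus we use the coordinates $(\xi,y,U)$ of \eqref{eq:coord} on the set of regular data. Write $x=x(\xi)$, $v=v(\xi)$, $P=P(\xi)$ and
\[
q:=\la u,x\ra,\qquad\Sigma:=(I+xx^*)^{-1},\qquad\nu(x):=\big(2\pi(1+\|x\|^2)\big)^{-(m-1)/2}.
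\]
From now on $\K=\K(P,\Psi)$ and $D=D(P,\Psi)$. Replacing $\Phi$ by $\Psi$ changes neither $\det\K$ nor the singular values of $D$. Split $D=(w\ \ W)$, where $w$ is the first column, so that
\begin{equation}\label{eq:split}
\kappa(\Phi,b)^2\le\|D\|_F^2=\|w\|^2+\|W\|_F^2.
\end{equation}

Fix $(\xi,y)$, and let $\E_U$ denote expectation when $U$ has independent $N(0,\Sigma)$ rows. Consider the sets $J$ for which the projection $u_J$ of $u$ onto $V_J$ is nonzero. The space $L_J:=V_J\cap u^\perp$ has dimension $m-1$. Let $M_J$ be the restriction of $U$ to $L_J$, let $x_J$ be the projection of $x$ onto $L_J$, and put
\[
\Sigma_J:=I-\frac{x_Jx_J^*}{1+\|x\|^2}\ \text{ on }L_J,\qquad\E_JX:=\frac{\E_U[(\det M_J)^2X]}{\E_U(\det M_J)^2}.
\]
For $m=1$ these matrices are empty and have determinant $1$.

\begin{Proposition}[Law of the operator given the solution]\label{prop:law}
Let $\Phi$ and $b$ be independent and standard Gaussian. For every Borel function $F(\xi,y,U)\ge0$,
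\begin{equation}\label{eq:law}
\E[F;(\Phi,b)\text{ is regular}]=\iint\gamma_{\|y\|}(v)\,\gamma(q)\,\nu(x)\,\E_U[F\det\K]\,dy\,d\xi.
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
\E_U\det\K=(m-1)!\sum_Jc_J\|u_J\|^2\det\Sigma_J,\qquad \E_J\|M_J^{-1}\|_F^2\le m-1+\|x\|^2.
\end{equation}
If $\psi\ge0$ is continuous and convex in its first argument, then on the regular event
\begin{equation}\label{eq:jensen}
\E[\psi(W,U)\mid\xi,y]\le\max_J\E_J\,\psi(M_J^{-1},U).
\end{equation}
In particular,
\begin{equation}\label{eq:tang}
\E\big[\|W\|_F^2\mid\xi,y\big]\le m-1+\|x\|^2.
\end{equation}
\end{Proposition}
\begin{proof}
By Proposition~\ref{prop:reg}, $\Theta$ maps the set where $P$ exists and $\det\K>0$ bijectively onto the regular data. The density of the data at $\Theta(\xi,y,U)$ is $\gamma(u)\gamma(U)\gamma(q)\gamma(Ux)$. Here $\gamma(U)\gamma(Ux)$ is $\nu(x)$ times the density defining $\E_U$. So \eqref{eq:law} follows from \eqref{eq:jac} and the area formula.

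In an orthonormal basis of $V_J$ starting with $u_J/\|u_J\|$, the matrix $\Psi_J$ is block triangular. Hence $(\det\Psi_J)^2=\|u_J\|^2(\det M_J)^2$, and the last $m-1$ columns of $\Psi_J^{-1}$ form $M_J^{-1}$. Under $\E_U$ we have $M_J=G\Sigma_J^{1/2}$ with $G$ standard Gaussian. Under $\E_J$, the matrix $G$ has the law $\PP'$ of Lemma~\ref{lem:G}. Lemmas~\ref{lem:CB} and~\ref{lem:G} give the identity in \eqref{eq:mass} and $\E_J\|M_J^{-1}\|_F^2=\tr\Sigma_J^{-1}$. At most one eigenvalue of $\Sigma_J$ differs from $1$, and it is at least $1/(1+\|x\|^2)$. This proves \eqref{eq:mass}.

Finally, Lemma~\ref{lem:CB} and convexity give
\[
\psi(W,U)\det\K\le\sum_Jc_J\|u_J\|^2(\det M_J)^2\psi(M_J^{-1},U).
\]
Apply $\E_U$ and divide by $\E_U\det\K$ to obtain \eqref{eq:jensen}.
\end{proof}

It remains to control $w$, the response to a perturbation of $b$ along the multiplier. For general $R$ we do so by comparing the problem with randomly tilted copies of itself.

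\begin{Theorem}[Modulus for convex regularizers]\label{thm:convex}
Let $\bar x\in\R^n$, $\tau>0$ and $b_0=\Phi\bar x+\tau g$, where $\Phi$ and $g$ are independent and standard Gaussian. For $\rho,r>0$ and an integer $j\ge1$, let $E$ be the event that there is a primal-dual pair with
\[
\|x_0-\bar x\|\le\rho\tau\quad\text{and}\quad r\le\|y_0\|\le2^jr.
\]
Then \eqref{eq:T} holds almost surely on $E$, and
\[
\E\big[\kappa(\Phi,b_0)^2;E\big]\le20\,j\,(m+1+\rho^2).
\]
\end{Theorem}
\begin{proof}
Replacing $R$ by $R(\bar x+\tau\,\cdot)/\tau$ and $b_0$ by $g$ changes neither the multipliers nor the modulus. So let $\bar x=0$ and $\tau=1$. By Theorem~\ref{thm:ae}, the data are almost surely regular on $E$. Put $N:=m+1+\rho^2$. In view of \eqref{eq:split} and \eqref{eq:tang}, it suffices to show that $\E[\|w\|^2;E]\le19N$ when $j=1$.

Let $n_J\in V_J$ be the vector of cofactors of the first row of $\Psi_J$. It does not depend on $u$, and we have $\det\Psi_J=\la u,n_J\ra$ and $\Psi_J^{-1}e_1=n_J/\det\Psi_J$. Put $B:=\sum c_Jn_Jn_J^*$, the sum running over all $J$ with $|J|=m$. Lemma~\ref{lem:CB} and convexity give
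\[
\det\K=\la u,Bu\ra,\qquad\|w\|^2\det\K\le\tr B.
\]
The matrix $\bar B:=\E_UB$ depends only on $\xi$. Let $a_m$ be the area of the unit sphere in $\R^m$. By \eqref{eq:law},
\[
\E[\|w\|^2;E]\le\mathcal I:=a_m\int_{\|x(\xi)\|\le\rho}\int_r^{2r}\gamma_\eta(v)\,\gamma\Big(\frac{\la v,x\ra}\eta\Big)\nu(x)\tr\bar B\;\eta^{m-1}d\eta\,d\xi.
\]

For $p\in\R^n$, the proximal mapping of $R-\la p,\cdot\ra$ at $\xi-p$ is $x(\xi)$. Apply \eqref{eq:law} with $F=1$ to this regularizer. Since a probability is at most $1$,
\begin{equation}\label{eq:one}
1\ge a_m\int\!\!\int_0^\infty\gamma_t(v-p)\,\gamma(\la u',x\ra)\,\nu(x)\,\la u',\bar Bu'\ra\,t^{m-1}dt\,d\xi,\qquad u':=\frac{v-p}t.
\end{equation}
We integrate \eqref{eq:one} against $\gamma_s(p)\,dp$ with $s:=r/\sqrt N$. Put $\eta:=\sqrt{t^2+s^2}$ and $\ve:=s/\eta$. Completing the square shows that $\gamma_t(v-p)\gamma_s(p)$ is $\gamma_\eta(v)$ times a probability density in $p$, under which $u'\sim N(tv/\eta^2,\ve^2I)$. For this law, as $t\le\eta$,
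\[
\E\,\gamma(\la u',x\ra)=\frac1{\sqrt{1+\ve^2\|x\|^2}}\,\gamma\Big(\frac{t\la v,x\ra}{\eta^2\sqrt{1+\ve^2\|x\|^2}}\Big)\ge\frac{\gamma(\la v,x\ra/\eta)}{\sqrt{1+\ve^2\|x\|^2}}.
\]
After reweighting by $\gamma(\la u',x\ra)$, the vector $u'$ is Gaussian with covariance $(\ve^{-2}I+xx^*)^{-1}\succeq\ve^2(1+\ve^2\|x\|^2)^{-1}I$. Since $\bar B\succeq0$, it follows that
\[
\E\big[\gamma(\la u',x\ra)\la u',\bar Bu'\ra\big]\ge\frac{\ve^2}{(1+\ve^2\|x\|^2)^{3/2}}\,\gamma\Big(\frac{\la v,x\ra}\eta\Big)\tr\bar B.
\]
Also $t^{m-1}dt=(1-\ve^2)^{(m-2)/2}\eta^{m-1}d\eta$. Now restrict the integral to $\|x\|\le\rho$ and $r\le\eta\le2r$. There we have
\[
\frac1{4N}\le\ve^2\le\frac1N,\qquad\ve^2\|x\|^2\le1,\qquad(1-\ve^2)^{(m-2)/2}\ge\Big(\frac m{m+1}\Big)^{m/2}\ge e^{-1/2}.
\]
Therefore $\mathcal I\le4N\cdot2^{3/2}e^{1/2}\le19N$.
\end{proof}

\begin{Remark}[Size of $j$]
Let $n\ge4m$. With probability at least $1-2e^{-n/32}$, the singular values of $\Phi$ lie in $[\sqrt n/4,7\sqrt n/4]$ \cite[Theorem~II.13]{DS}. For the $\ell_1$, $\ell_1/\ell_2$ and nuclear norms, subgradients at nonzero points have length between $1$ and $\sqrt n$. Outside the exceptional event one can thus take $j=\lceil\log_2(7\sqrt n)\rceil$. When the recovery error is at most $\rho\tau$, the modulus is then $O(\sqrt{(m+\rho^2)\log n})$ in mean square, uniformly in the signal and the noise level.
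\end{Remark}

We come to the main result. For seminorms, both the error term and the logarithm disappear.

\begin{Theorem}[Universal bound on the modulus]\label{thm:main}
Let $R$ be a seminorm on $\R^n$ with $\dim\Ker R<m$, let $b_0\in\R^m\setminus\{0\}$, and let $\Phi$ be standard Gaussian. Almost surely $S(\Phi,b_0)$ is a single point $x_0$, and \eqref{eq:T} and \eqref{eq:joint} hold. For every $\lambda>0$,
\[
\PP\big(\kappa(\Phi,b_0)>\lambda\big)\le\frac{20\sqrt m}\lambda.
\]
Equivalently, for every $\ve>0$, with probability at least $1-\ve$,
\[
\|\Phi z\|\ge\frac{\ve}{20\sqrt m}\,\|z\|\quad\text{for all }z\in T_{\partial R^*(\Im\Phi^*)}(x_0).
\]
\end{Theorem}
\begin{proof}
We apply the preceding results to $R^2/2$. It has the same solution mapping as $R$, and its proximal mapping is positively homogeneous. Regularity and the modulus are invariant under $(\Phi,b)\mapsto(O\Phi,tOb)$ for orthogonal $O$ and $t>0$. So we may replace $b_0$ by a standard Gaussian vector $b$ independent of $\Phi$.

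A seminorm attains its minimum on every affine set, and almost surely $\Phi$ is surjective and $b\notin\Phi(\Ker R)$. By Theorem~\ref{thm:ae} the data are almost surely regular. If $(x,y)$ is the primal-dual pair for $R^2/2$, then $\tilde y:=y/R(x)$ is a multiplier for $R$, and $q=R(x)/\|\tilde y\|>0$. Put $\omega:=\|x\|/q$.

\smallskip
\emph{Step 1: a conditional second moment.}
Homogeneity of $S(\Phi,\cdot)$ gives $D\Psi x=x$, that is,
\[
qw=x-WUx.
\]
Fix $(\xi,y)$ and $J$. Write $x=x''+x'$, where $x''\in L_J$ and $\Sigma x'\perp L_J$. Then
\[
\delta^2:=\la x',\Sigma x'\ra\le\la x,\Sigma x\ra=\frac{\|x\|^2}{1+\|x\|^2},\qquad\|x'\|^2\le(1+\|x\|^2)\delta^2\le\|x\|^2.
\]
Under $\E_U$, and hence under $\E_J$, the vector $Ux'$ is $N(0,\delta^2I)$ and independent of $M_J$. As $x-M_J^{-1}Ux=x'-M_J^{-1}Ux'$, we get from \eqref{eq:mass}
\[
\E_J\|x-M_J^{-1}Ux\|^2=\|x'\|^2+\delta^2\,\E_J\|M_J^{-1}\|_F^2\le m+2\|x\|^2.
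\]
Together with \eqref{eq:jensen} and \eqref{eq:tang}, this yields
\begin{equation}\label{eq:cond}
\E\big[\|D\|_F^2\mid\xi,y\big]\le m+\|x\|^2+\frac m{q^2}+2\omega^2.
\end{equation}

\emph{Step 2: the tails of $1/q$ and $\|x\|$.}
We claim that
\begin{equation}\label{eq:tails}
\PP(q\le t)\le0.8\,t,\qquad\PP(\|x\|\ge t)\le0.8\sqrt m/t.
\end{equation}
Condition on $\Phi$. The set $\{\eta\in\R^m\mid\Phi^*\eta\in\partial R(0)\}$ is compact and symmetric, and it contains $\tilde y$. Let $\eta_*$ be a longest element. Then $R(x)\ge|\la\eta_*,b\ra|$, so $q\ge|\la\eta_*,b\ra|/\|\eta_*\|$. The first bound follows from \eqref{eq:small}.

For the second, condition on $b$ and rotate so that $b=\|b\|e_1$. Condition also on all rows of $\Phi$ except the first, $\phi$. Almost surely $R$ is a norm on the common kernel $H\neq\{0\}$ of these $m-1$ rows. Let $z$ be a longest vector of $H\cap\{R\le1\}$. The point $\|b\|z/\la\phi,z\ra$ is feasible and $x\in H$. Hence
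\[
\|x\|\le\|z\|R(x)\le\|b\|\,\|z\|/|\la\phi,z\ra|.
\]
Now use \eqref{eq:small} and $\E\|b\|\le\sqrt m$.

\smallskip
\emph{Step 3: the tail of $\omega$.}
Along a ray $\{t(\xi,y)\mid t>0\}$, the quantities $u$, $P$, $x/\|x\|$ and $\omega$ are constant. So is $\theta_J:=\|x_J\|^2/\|x\|^2\in[0,1]$, and
\[
\det\Sigma_J=1-\theta_J+\frac{\theta_J}{1+\|x\|^2}.
\]
Write \eqref{eq:law} in polar coordinates on $\R^{n+m}$ and use \eqref{eq:mass}. Given the ray, the variable $\varrho:=\|x\|$ has density
\[
\alpha\Big(\frac{\varrho^2}{1+\varrho^2}\Big)^{(m-1)/2}e^{-\varrho^2/(2\omega^2)}
+\beta\,\frac{\varrho^{m-1}}{(1+\varrho^2)^{(m+1)/2}}\,e^{-\varrho^2/(2\omega^2)},
\]
where $\alpha,\beta\ge0$ depend only on the ray. This is a mixture of two laws.

The first has the density of $\omega|Z|$ multiplied by a nondecreasing function. It is therefore stochastically larger than $\omega|Z|$, and by \eqref{eq:small} it gives mass at least $0.6$ to $\{\varrho\ge\omega/2\}$.

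For the second, $\varrho^{m-1}(1+\varrho^2)^{-(m+1)/2}$ is proportional to the density of $\|g\|/|Z|$, with $g\sim N(0,I_m)$ independent of $Z$. The remaining factor is decreasing, so this law is stochastically smaller than $\|g\|/|Z|$. By \eqref{eq:small} it gives mass at least $0.6$ to $\{\varrho\le2\sqrt m\}$.

Thus, on a ray with $\omega\ge t$, the conditional probability that $\|x\|\ge t/2$ or $q=\varrho/\omega\le2\sqrt m/t$ is at least $0.6$. By \eqref{eq:tails},
\begin{equation}\label{eq:omega}
\PP(\omega\ge t)\le\frac{1.6+1.6}{0.6}\cdot\frac{\sqrt m}t=\frac{16\sqrt m}{3t}.
\end{equation}

\emph{Step 4: conclusion.}
If $X\ge0$ and $\PP(X>t)\le a/t$ for all $t>0$, then
\[
\E\min\{1,X^2/\lambda^2\}=\lambda^{-2}\int_0^\lambda2t\,\PP(X>t)\,dt\le2a/\lambda.
\]
By the conditional Markov inequality, $\PP(\|D\|_F>\lambda)$ is at most the sum of $\E\min\{1,X^2/\lambda^2\}$ over the four terms $X^2$ on the right of \eqref{eq:cond}. Using $\min\{1,m/\lambda^2\}\le\sqrt m/\lambda$, \eqref{eq:tails} and \eqref{eq:omega}, we obtain
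\[
\PP(\|D\|_F>\lambda)\le\Big(1+1.6+1.6+\frac{32\sqrt2}3\Big)\frac{\sqrt m}\lambda\le\frac{20\sqrt m}\lambda.
\]
The theorem follows from \eqref{eq:split}, Proposition~\ref{prop:reg} and Theorem~\ref{thm:det}(i).
\end{proof}

\begin{Remark}[Optimality of the tail]
Write $x=(x',x'')\in\R^m\times\R^{n-m}$ and $\Phi=(G\ \ G')$, and take the norm $R(x)=\|x'\|+L\|x''\|$. If $L>\|G^{-1}G'\|$, then $S(\Phi,b)=\{(G^{-1}b,0)\}$ for all $b$. Letting $L\to\infty$, we see that for every $n\ge m$ a bound valid for all norms is at least $\PP(\|G^{-1}\|>\lambda)$. By Edelman's theorem \cite{E}, for $\lambda=\sqrt m/s$ this probability tends to $1-e^{-s-s^2/2}$ as $m\to\infty$. So the order $\sqrt m/\lambda$ is optimal, and $20$ cannot be replaced by a constant below $1$.
\end{Remark}

The order $\sqrt m$ also occurs for the analysis $\ell_1$ regularizers studied in \cite{NPVV}.

\begin{Proposition}[Lower bound for polyhedral regularizers]\label{prop:low}
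Let $m\ge2$, let $R$ be convex and piecewise linear, and let $(\Phi,b_0)$ be as in Theorem~\ref{thm:convex}. For every $s>0$,
\[
\PP\big(\text{a nonzero multiplier exists and }\kappa(\Phi,b_0)\le\sqrt{m-1}/s\big)\le e^{s-s^2/2}.
\]
In particular, if the seminorm in Theorem~\ref{thm:main} is polyhedral, then $\sqrt{m-1}/4<\kappa(\Phi,b_0)\le400\sqrt m$ with probability at least $0.9$.
\end{Proposition}
\begin{proof}
Normalize to $\bar x=0$ and $\tau=1$ as before. For polyhedral $R$, the matrix $P(\xi)$ is almost everywhere an orthogonal projection. At almost all regular data, exactly one $c_J$ is therefore nonzero. Given $(\xi,y)$, we then have $W=M_J^{-1}=\Sigma_J^{-1/2}G^{-1}$, where $G$ has the law $\PP'$ with $d=m-1$. Since $\Sigma_J\preceq I$, we get $\kappa\ge\|W\|\ge\|G^{-1}\|$, and Lemma~\ref{lem:G}(ii) applies. For the last claim take $s=4$, pass to a fixed $b_0$ by invariance, and use Theorem~\ref{thm:main} with $\lambda=400\sqrt m$.
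\end{proof}

Finally, Theorem~\ref{thm:main} does not extend to all convex regularizers, or even to all sublinear ones.

\begin{Example}[Symmetry is needed]\label{ex:gauge}
Let $n=2$, $m=1$, $b_0=1$ and $k\ge1$. Put $H(\phi):=\phi_2+|\phi_1|^{k+1}/\phi_2^k$ for $\phi_2>0$, $H(0):=0$, and $H:=\infty$ elsewhere. This function is closed and sublinear, and $H(\phi)\ge\max\{|\phi_1|,|\phi_2|\}$. It is thus the support function of a closed convex neighborhood of $0$. Let $R$ be the gauge of that set. For $\Phi=\phi^*$ with $\phi_2>0$ and for $b>0$, we have $S(\Phi,b)=\{b\nabla H(\phi)/H(\phi)\}$. On the event $|\phi_1|\ge\phi_2>0$, which has probability $1/4$,
\[
\kappa(\Phi,b_0)\ge\frac{|\partial_1H(\phi)|}{H(\phi)}\ge\frac{k+1}{2|\phi_1|}.
\]
This tends to infinity with $k$.
\end{Example}

\section{Conclusion}

For the standard regularizers, the tangent-cone condition of \cite{NPV,NPVV} also governs errors in the operator. For an arbitrary convex regularizer, it differs from solution uniqueness only on a null set of data. Under Gaussian measurements, the modulus for every norm obeys one optimal tail bound, independent of the ambient dimension. The probabilistic bounds require an observation that is noisy or independent of $\Phi$. They do not cover noiseless observations of a prescribed signal, for which Theorem~\ref{thm:det} and the descent-cone estimates of \cite{CRPW} remain the relevant tools.

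\end{document}
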